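# Splitting a Tie: A Derivative-Free Proof that Preference Learning Follows Borda Count

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward models are usually fitted to pairwise comparisons with the Bradley–Terry–Luce (BTL) loss, even when the comparisons depend on context that the model never sees. Siththaranjan, Laidlaw and Hadfield-Menell showed that the fitted utilities then rank the alternatives exactly as Borda count does. Their proof, and the shortest later one we know, differentiate the loss and study its stationarity equations. We prove the full theorem, including regularization and ties, without derivatives or convexity. The proof compares the fitted utilities with a copy in which two of them are tied at their mean. Splitting this tie has a positive second-order cost, and a linear gain proportional to the difference in Borda count. The argument is more elementary than the best earlier one, though not shorter. It also applies to choices from larger menus, and half of it applies to nonsmooth penalties and bounded rewards.

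## 1 Introduction

Reinforcement learning from human feedback (RLHF) compresses many judgments into one reward function. Those judgments can conflict, because annotators differ in taste, information and instructions. The training loss therefore acts as a voting rule. Siththaranjan et al. (2024, Theorem 3.1) identified this rule as *Borda count*: one alternative gets a higher reward than another exactly when it beats a random opponent more often. This paper asks how little is needed to prove that.

The mechanism is already visible with two alternatives.

**Example 1.1.** *A developer has two candidate replies to a prompt, and 60% of annotators favor the first. The reward model scores both at zero. If it scores them $t$ and $-t$ instead, its loss changes by*

$$\log\frac{e^t+e^{-t}}{2}-0.2\,t.$$

*The first term is the cost of splitting the tie. It ignores the votes, is positive for $t\neq0$, and is of order $t^2$ near zero. The second term rewards splitting in the direction of the votes. Hence a small split in that direction beats the tie, and every split in the other direction loses to it.*

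With more alternatives, moving two rewards affects all comparisons involving either one. These effects can be grouped by opponent, and each group behaves like the example. The Borda margin takes the place of the head-to-head margin.

Section 2 gives the setting and the earlier proofs. Section 3 states the theorem, compares the proofs, and records what else the argument gives. Our contributions are:

1. a self-contained proof of the Borda count theorem that uses only algebra and the inequality $1+x\le e^x$ (Appendix A.1);
2. a separation of the theorem into a half that survives nonsmooth penalties and a half that does not;
3. the same proof for feedback in which annotators pick the best of $K$ alternatives.

## 2 Setting and Related Work

Let $\mathcal A$ be a set of $n\ge2$ alternatives, and put $N=\binom n2$. Write $p(x,y)$ for the probability that $x$ is preferred to $y$, where $p(x,y)+p(y,x)=1$. In particular, $p(x,x)=1/2$. With unlimited comparisons of uniformly chosen pairs, a candidate utility function $v:\mathcal A\to\mathbb R$ has BTL loss

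$$L(v)=-\frac1N\sum_{x\ne y}p(x,y)\log\frac{e^{v(x)}}{e^{v(x)}+e^{v(y)}},$$

where the sum is over ordered pairs. The learned utility $\hat u$ minimizes

$$J(v)=L(v)+\frac\lambda2\sum_{x\in\mathcal A}v(x)^2\tag{1}$$

over all $v$. This is objective (3) of Siththaranjan et al. (2024), with repeated terms collected.

If $\lambda>0$, a minimizer exists because $J$ is continuous and bounded below by the penalty. We also allow $\lambda=0$ whenever a minimizer exists. Uniqueness is never needed.

### 2.1 Hidden Context

In the hidden context model, an annotator's utility $u(x,z)$ depends on a variable $z\sim\mathcal D_z$ that the learner does not observe. The comparison probabilities are

$$p(x,y)=\mathbb P\big(u(x,z)>u(y,z)\big)+\tfrac12\,\mathbb P\big(u(x,z)=u(y,z)\big).$$

They satisfy $p(x,y)+p(y,x)=1$, which is the only property of the model used in our main proof.

### 2.2 Related Work

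The link between BTL estimates and win totals is much older than RLHF. The likelihood equations behind it appear in Zermelo (1929), Bradley and Terry (1952) and Ford (1957). Anderson et al. (2009) and Rajkumar and Agarwal (2014) connect the estimate to Borda count. Siththaranjan et al. (2024) treat hidden context and regularization. They establish convexity, derive the first-order conditions, and compare two auxiliary functions by contradiction. Variants appear in Shirali et al. (2025) and Hays et al. (2026).

The simplest proof we know is the one presented by Halpern et al. (2026, Theorem 1) for $\lambda=0$. The corresponding regularized equations are in Procaccia et al. (2025, Theorem 2.3). In our notation, one computes the gradient of $J$ and sets it to zero, obtaining

$$\sum_y p(x,y)=F(\hat u(x)),\qquad F(r)=N\lambda r+\sum_y\frac{e^r}{e^r+e^{\hat u(y)}}.\tag{2}$$

The theorem follows because $F$ is strictly increasing. We call this the *gradient proof*. Our argument does not use (2).

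The ideas we do use are classical. The BTL likelihood depends on the data only through win totals, a fact that Bühlmann and Huber (1963) combine with permutation symmetry in their study of optimal rankings. Replacing two coordinates by their mean is a basic step in majorization theory (Marshall et al., 2011). Weighing a first-order gain against a second-order cost is familiar from the observation that a risk-averse investor takes some share of a favorable gamble (Arrow, 1965). We have not seen these ideas combined to prove the Borda count theorem. We claim only that combination, and the theorem belongs to the authors above.

## 3 Theoretical Analysis

The *Borda count* of an alternative is its chance of beating a uniformly random opponent:

$$\mathrm{BC}(x)=\frac1n\sum_{y\in\mathcal A}p(x,y).$$

**Theorem 3.1** (Siththaranjan et al., 2024). *Let $\lambda\ge0$, and let $\hat u$ minimize (1). Then for all $a,b\in\mathcal A$,*

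$$\hat u(a)>\hat u(b)\iff\mathrm{BC}(a)>\mathrm{BC}(b).$$

Complete proofs are in Appendix A. For this one, we tie $a$ and $b$ at the mean of their learned utilities, then raise $a$ by $t$ and lower $b$ by $t$. This changes $NJ$ by

$$\underbrace{C(t)}_{\text{denominators and penalty}}\;-\;\underbrace{n\big(\mathrm{BC}(a)-\mathrm{BC}(b)\big)\,t}_{\text{numerators}}.$$

Multiplying out two binomials shows that $C(t)$ is positive for $t\ne0$ and is $O(t^2)$. Because the cost is positive, an optimal split must favor the strictly higher Borda count. Because the cost is of second order, a tie can be optimal only when the Borda counts agree.

### 3.1 Comparison to the gradient proof

Our proof is simpler in what it requires. It has no gradient to compute, no system of stationarity equations, and no monotone function to extract from that system. Unlike the original proof, it also needs no convexity lemma.

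It does not improve on the gradient proof in length: once the gradient formula is granted, that proof is a few lines shorter. Halpern et al. (2026) also allow a non-uniform distribution over alternatives. That setting lies outside Theorem 3.1, and we do not treat it.

Needing less has a concrete benefit. The two properties of $C$ prove separate halves of the theorem, so we can see which half survives when the penalty changes.

**Positive results.** The first half compares the objective at only two points. It therefore holds even when the optimum lies at a kink or on a boundary, where the gradient need not exist or vanish.

**Proposition 3.2.** *Let $R:\mathbb R^{\mathcal A}\to\mathbb R\cup\{+\infty\}$ be a penalty that never increases when two utilities are replaced by their mean. If $\hat u$ minimizes $L+R$ and $R(\hat u)<\infty$, then $\hat u(a)>\hat u(b)$ implies $\mathrm{BC}(a)>\mathrm{BC}(b)$.*

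Every convex, permutation-invariant penalty qualifies, because the averaged function is the midpoint of two functions that differ by a swap. Examples include the $\ell_1$ penalty and the constraint that all rewards lie in a fixed interval. None of these can reverse the Borda order or break a Borda tie.

**Negative results.** The second half fails if splitting a tie has a first-order cost.

**Proposition 3.3.** *Let $\mathcal A=\{a,b\}$ and $R(v)=|v(a)|+|v(b)|$. For every value of $p(a,b)$, the only minimizer of $L+R$ is zero.*

Any proof of Theorem 3.1 must therefore use some property that distinguishes the quadratic penalty from this one. Ours uses the bound $C(t)=O(t^2)$, which is all that remains of the usual first-order reasoning.

### 3.2 Connections to other voting rules

Siththaranjan et al. (2024) ask which other voting rules preference learning can implement. Our proof gives a family of examples if the feedback is allowed to change.

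Suppose annotators see a uniformly random menu $S$ of $K$ alternatives, where $2\le K\le n$, and pick $x\in S$ with probability $q(x\mid S)$. Define the softmax loss and the win totals by

$$L_K(v)=-\binom nK^{-1}\sum_{|S|=K}\sum_{x\in S}q(x\mid S)\log\frac{e^{v(x)}}{\sum_{y\in S}e^{v(y)}},\qquad W(x)=\sum_{|S|=K,\ S\ni x}q(x\mid S).$$

**Proposition 3.4.** *Let $\lambda\ge0$, and let $\hat u$ minimize $L_K(v)+\frac\lambda2\sum_xv(x)^2$. Then $\hat u(a)>\hat u(b)\iff W(a)>W(b)$.*

For example, suppose each context $z$ ranks the alternatives strictly, and the annotator picks the best item on the menu. If $r_z(x)$ alternatives lie below $x$, then $x$ wins $\binom{r_z(x)}{K-1}$ menus. Thus $W(x)=\mathbb E_z\binom{r_z(x)}{K-1}$. This scoring rule is Borda count for $K=2$ and plurality for $K=n$.

## 4 Conclusion

BTL preference learning follows Borda count because separating two rewards has a positive second-order cost and a gain linear in their Borda margin. Both facts can be read off the likelihood without differentiating it. The argument requires that two rewards can move while the others stay fixed. It would be useful to know how much of the conclusion survives in parametric reward models that allow this move only approximately.

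# Appendix

## A Proofs

### A.1 Proof of Theorem 3.1

**Theorem 3.1.** *Let $\lambda\ge0$, and let $\hat u$ minimize (1). Then for all $a,b\in\mathcal A$, $\hat u(a)>\hat u(b)\iff\mathrm{BC}(a)>\mathrm{BC}(b)$.*

*Proof.* Separating denominators from numerators in the loss gives

$$NL(v)=\sum_{\{x,y\}}\log\big(e^{v(x)}+e^{v(y)}\big)-\sum_x\Big(n\,\mathrm{BC}(x)-\tfrac12\Big)v(x),$$

where the first sum is over two-element subsets of $\mathcal A$.

Fix $a\ne b$, write $\hat u(a)=m+d$ and $\hat u(b)=m-d$, and let $v_t$ be $\hat u$ with these two values replaced by $m+t$ and $m-t$. Passing from $v_0$ to $v_t$ preserves the product of $e^{v(a)}$ and $e^{v(b)}$. It raises their sum by $e^ms$, where $s=e^t+e^{-t}-2$. It therefore multiplies each of the $n-1$ quantities

$$e^{v(a)}+e^{v(b)},\qquad\big(e^{v(a)}+e^{v(c)}\big)\big(e^{v(b)}+e^{v(c)}\big)\quad(c\ne a,b)$$

by a factor $1+k_is$, with $k_i>0$ independent of $t$. No other denominator changes. With $\delta=n(\mathrm{BC}(a)-\mathrm{BC}(b))$, we get

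$$N\big(J(v_t)-J(v_0)\big)=C(t)-\delta t,\qquad C(t)=\sum_i\log(1+k_is)+N\lambda t^2.\tag{3}$$

Since $s=(e^{t/2}-e^{-t/2})^2$, the cost $C(t)$ is positive for $t\ne0$ and is $O(t^2)$ as $t\to0$. By optimality of $\hat u=v_d$, the function $C(t)-\delta t$ is smallest at $t=d$.

- If $d\ne0$, comparison with $t=0$ gives $\delta d\ge C(d)>0$.
- If $d=0$, then $\delta t\le C(t)=O(t^2)$ for $t$ of either sign, so $\delta=0$.

Thus $d$ and $\delta$ have the same sign. ∎

*Explicit constants.* The coefficients $k_i$ are $1/2$ and $e^{m+\hat u(c)}/(e^m+e^{\hat u(c)})^2$ for $c\ne a,b$. The $O(t^2)$ bound needs only $1+x\le e^x$. That inequality gives $\log(1+k_is)\le k_is$, and for $|t|\le1/2$ it gives $s\le\frac1{1-t}+\frac1{1+t}-2\le3t^2$.

### A.2 Proof of Proposition 3.2

*Proof.* Identity (3) was derived without using optimality, so it holds for any function $\hat u$. Apply it with $\lambda=0$, and suppose $d>0$. By assumption, $R(v_0)\le R(v_d)<\infty$. Since $v_d$ minimizes $L+R$, it follows that $L(v_d)\le L(v_0)$. Hence $\delta d\ge C(d)>0$, and so $\delta>0$. ∎

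### A.3 Proof of Proposition 3.3

*Proof.* Write $v(a)=m+t$ and $v(b)=m-t$. Every constant function has loss $\log2$, and $|\delta|=|2p(a,b)-1|\le1$. Identity (3) with $\lambda=0$ therefore gives $L(v)\ge\log2-|t|$. Since $|t|\le R(v)/2$,

$$L(v)+R(v)\ge\log2+\tfrac12R(v).$$

The right side exceeds $L(0)+R(0)=\log2$ unless $v=0$. ∎

### A.4 Proof of Proposition 3.4

*Proof.* Put $M=\binom nK$. Separating denominators from numerators gives

$$ML_K(v)=\sum_{|S|=K}\log\sum_{y\in S}e^{v(y)}-\sum_xW(x)v(x).$$

Define $m$, $d$, $v_t$ and $s$ as in Appendix A.1, and sort the menus into three kinds.

- A menu containing neither $a$ nor $b$ has a constant denominator.
- A menu containing both has denominator $e^{v(a)}+e^{v(b)}+h$, for a constant $h\ge0$. At least one such menu exists.
- The remaining menus pair off as $T\cup\{a\}$ and $T\cup\{b\}$. The product of their denominators is $(e^{v(a)}+h)(e^{v(b)}+h)$, where $h=\sum_{c\in T}e^{\hat u(c)}>0$.

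Passing from $v_0$ to $v_t$ multiplies each expression of the last two kinds by a factor $1+k_is$ with $k_i>0$. So (3) holds for the regularized softmax objective, with $M$ in place of $N$ and $\delta=W(a)-W(b)$. The two cases at the end of Appendix A.1 then show that $d$ and $\delta$ have the same sign. ∎
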